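# The Public Communication Cost of Capacity-Achieving Dual-Source SPIR over a Binary Adder MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual-source symmetric private information retrieval, two non-colluding servers with independent files first use a noiseless binary adder multiple-access channel and then talk publicly with a client. Chou's scheme attains the largest file rates, but with $L$ files per server it spends at least $4(L-1)$ public bits per retrieved bit. We study how far this cost can be reduced at the same rates. All parties follow the protocol, and privacy between the servers is required only with respect to each server's own conversation.

We give a scheme that spends at most $2\sqrt{2L}+3$ bits per retrieved bit. We prove that $\sqrt L-1$ bits are necessary if the channel inputs are linear in the files and in random bits, even when the discussion is interactive and nonlinear. Without any linearity assumption, we find the least upload exactly when only one server has a positive rate. It is $1-\frac{L-1}{L}h\big(\frac{L}{2(L-1)}\big)$ bits per channel use, and it rises to one bit if the download is minimal. For large $L$, we also find the least upload to first order at every optimal rate pair. At a fraction $1-1/L$ of the optimal rates, by contrast, one public bit per retrieved bit suffices.

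## I. Introduction

Suppose that a client wants one file from each of two servers. Its choices must stay hidden, and it must learn nothing about the other files. This task is called symmetric private information retrieval (SPIR), or oblivious transfer. Chou [1] showed that it is possible with independent databases and no shared randomness if the servers can use a noiseless binary adder multiple-access channel (MAC). When Server $i$ holds $L_i$ files, the capacity region for the file rates is

$$(L_1-1)R_1+(L_2-1)R_2\le \tfrac12 .$$

These rates count only uses of the MAC, but the scheme in [1] also uses a public channel heavily. Let $L_1=L_2=L$. The servers send $2(L-1)$ public bits per retrieved bit, as recorded in [1]. The client sends at least as many, because its queries describe almost all positions where the two inputs differ. The public traffic thus grows linearly with the database. Limited communication is among the directions left open in [1].

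In this paper, we ask how much public communication is needed on the boundary of the capacity region. The parties follow the protocol, the discussion takes place after the channel uses, and privacy between the servers concerns each server's own conversation (see Remark 1). We call the client's messages the upload and the servers' messages the download. Our results are as follows.

1. Upload can be traded against download, and a total of $O(\sqrt L)$ bits per retrieved bit suffices. This order is optimal for linear channel encoders, with no restriction on the discussion.
2. At the corner points of the region, the upload at each end of this tradeoff is exactly optimal among all protocols.
3. At every boundary point, two uploaded bits per bit of the *longer* file suffice. For $L_1=L_2\to\infty$, this is optimal to first order among all protocols. Time sharing between the servers can need about twice as much.
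4. If $L_1R_1+L_2R_2\le 1/2$, the upload rate can be zero and the download can equal the retrieved files in length.

The last result shows that the lower bounds must exploit the exact optimality of the rates. On the boundary, the client's uncertainty about an input is almost uniform on a subcube of $\{0,1\}^n$. We use this symmetry to show that a short upload forces each file to depend on only a small part of the input.

*Related works:* Oblivious transfer capacity is studied in [2], [3], and more recently in [4] for erasure channels with many files, in [5] for general channels, and in [6] for MACs. These works do not charge for public communication. Upload cost has been minimized for replicated databases in [7], [8]. Bounds with the same product form as our tradeoff are known for Yao's box problem [9] and for retrieval with preprocessing [10], where they relate advice length to the number of probes.

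Our schemes combine several known ideas: coset coding [11], the reuse of one query for many groups of files [12], correlated transfers and their sums [13], [14], the composition of small transfers into a large one [15], and soft covering [16]. Result 4 emulates the two-server scheme of [12], [17] over the MAC. The first step of our converse follows [1], [2].

Section II defines the model and Section III states the results. Sections IV and V contain the achievability and converse proofs, and Section VI concludes. The Appendix collects four standard facts.

## II. Problem Statement

*Notation:* Let $[n]\triangleq\{1,\dots,n\}$ and $x^+\triangleq\max(x,0)$, and let $\bar i\triangleq 3-i$ for $i\in\{1,2\}$. We identify subsets of $[n]$ with their indicator vectors. For $X\in\{0,1\}^n$, $X[S]$ is the restriction of $X$ to $S$, and $X\odot S$ is $X$ with the entries outside $S$ set to zero. Logarithms are in base two. The binary entropy function $h$ satisfies the standard bounds

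$$4p(1-p)\le h(p)\le 2\sqrt{p(1-p)}. \tag{1}$$

For inputs $X_1,X_2\in\{0,1\}^n$, the MAC outputs $Y\triangleq X_1+X_2\in\{0,1,2\}^n$. We call $E\triangleq X_1\oplus X_2$ the *erasure set*. For either $i$, knowing $Y$ is equivalent to knowing $(E,X_i[E^c])$.

**Definition 1.** Fix $L_1,L_2\ge2$. An $(n,k_1,k_2,b_0,b_1,b_2)$ protocol involves the following independent random variables:

- the files $F_i=(F_{i,l})_{l\in[L_i]}$ of Server $i$, which are independent and uniform on $\{0,1\}^{k_i}$;
- the client's selection $Z=(Z_1,Z_2)$, which is uniform on $[L_1]\times[L_2]$;
- local randomness $U_0$ at the client and $U_i$ at Server $i$.

Server $i$ first sends $X_i\in\{0,1\}^n$, a function of $(F_i,U_i)$, and the client observes $Y$. The parties then publish finitely many messages, in a fixed order and with fixed lengths. A message is a function of the earlier messages and of its sender's data, namely $(F_i,U_i)$ or $(Z,U_0,Y)$. In total, the client publishes $b_0$ bits and Server $i$ publishes $b_i$ bits.

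The transcript is denoted by $\mathbf A$, and $\mathbf A_i$ is the part that Server $i$ sends or uses. The client forms estimates $\widehat F_{i,Z_i}$ from $(Z,U_0,Y,\mathbf A)$.

**Definition 2.** A tuple $(R_1,R_2,\rho,D_1,D_2)$ is achievable if some sequence of protocols has $k_i/n\to R_i$, $\limsup b_0/n\le\rho$, $\limsup b_i/n\le D_i$, and, for $i\in\{1,2\}$,

$$\mathbb P[\widehat F_{i,Z_i}\ne F_{i,Z_i}]\to0, \tag{2}$$

$$I(F_iU_i\mathbf A;Z)\to0, \tag{3}$$

$$I(ZU_0Y\mathbf A;\,F_{1,[L_1]\setminus\{Z_1\}}F_{2,[L_2]\setminus\{Z_2\}})\to0, \tag{4}$$

$$I(F_iU_i\mathbf A_i;F_{\bar i})\to0. \tag{5}$$

Conditions (2)–(4) are the recovery, client privacy and server privacy conditions of [1]. We allow a server to use the other server's messages, which only strengthens the converses. Our schemes do not use this freedom.

**Remark 1.** In [1], the mutual privacy condition (5) is written with $\mathbf A$ in place of $\mathbf A_i$. The scheme in [1, Algorithm 1] does not meet that stronger condition. The inputs agree on one of the two sets announced to Server 1 and are complementary on the other. By reading $\mathbf A_1$, Server 2 therefore narrows Server 1's files down to two candidates. That scheme does satisfy (5), so we adopt (5). None of our converses uses it.

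**Definition 3.** Server $i$ has a *linear encoder* if $X_i$ is an affine function, over $\mathbb F_2$, of $F_i$ and of independent uniform bits contained in $U_i$. This places no condition on any public message.

The encoders in [1] are linear, since each input is a uniform random string. We write

$$\partial\mathcal C\triangleq\{(R_1,R_2)\in\mathbb R_+^2:(L_1-1)R_1+(L_2-1)R_2=\tfrac12\}.$$

## III. Main Results

Define $\varphi(1)\triangleq0$ and, for $L\ge2$,

$$\varphi(L)\triangleq1-\frac{L-1}{L}\,h\!\left(\frac{L}{2(L-1)}\right).$$

Thus $\varphi(2)=1$, $\varphi(3)\approx0.459$ and $\varphi(4)\approx0.311$. By $h\le1$ and (1),

$$\frac1L\le\varphi(L)\le\frac1{L-1},\qquad L\ge2. \tag{6}$$

**Theorem 1** (Tradeoff). *Let $(R_1,R_2)\in\partial\mathcal C$.*

*(i) For any $G_1\in[L_1]$ and $G_2\in[L_2]$, linear encoders and one round of queries and answers achieve $D_i=G_iR_i$ and $\rho=u_1R_1+u_2R_2$, where*

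$$u_i\triangleq2\big(\lceil L_i/G_i\rceil-1\big)+2(G_i-1)\varphi(G_i)\le2\lceil L_i/G_i\rceil .$$

*(ii) If $R_i>0$ and $(R_1,R_2,\rho,D_1,D_2)$ is achievable with a linear encoder at Server $i$, then*

$$D_i\ \ge\ \sum_{j=0}^{L_i-1}\left(R_i-\frac{j\rho}{L_i-j}\right)^{+}\ \ge\ \frac{L_iR_i^2}{2(\rho+R_i)} .$$

**Corollary 1.** *Let $L_1=L_2=L$ and $(R_1,R_2)\in\partial\mathcal C$. Over the tuples achievable with linear encoders at both servers,*

$$\sqrt L-1\ \le\ \inf\frac{\rho+D_1+D_2}{R_1+R_2}\ \le\ 2\sqrt{2L}+3 .$$

*At a corner point, the lower bound improves to $\sqrt{2L}-1$.*

*Proof.* For the upper bound, take $G_1=G_2=\lceil\sqrt{2L}\rceil$. For the lower bound, put $R=R_1+R_2$. Theorem 1(ii) gives $(\rho+R)(D_1+D_2)\ge L(R_1^2+R_2^2)/2$. Hence

$$\rho+R+D_1+D_2\ge\sqrt{2L(R_1^2+R_2^2)}\ge\sqrt L\,R .$$

At a corner point, the middle term equals $\sqrt{2L}\,R$. ∎

The next two theorems make no linearity assumption.

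**Theorem 2** (Ends of the tradeoff). *Let $(R_1,R_2)=\big(\frac1{2(L_1-1)},0\big)$, and let $D_2$ be unconstrained.*

*(i) With $D_1$ unconstrained, the least achievable $\rho$ is $\varphi(L_1)$.*

*(ii) The least achievable $D_1$ is $R_1$. With $D_1=R_1$, the least achievable $\rho$ is $1$.*

The table compares the costs per retrieved bit at this corner point, with $L=L_1$.

| Scheme | Upload | Download |
|---|---|---|
| [1] | at least $2(L-1)$ | $2(L-1)$ |
| Theorem 1, $G=1$ | $2(L-1)$, optimal for this download | $1$, optimal |
| Theorem 1, any $G$ | at most $2\lceil L/G\rceil$ | $G$ |
| Theorem 1, $G=L$ | $2(L-1)\varphi(L)\le2$, optimal | $L$ |

**Theorem 3** (Upload for two files). *For $(R_1,R_2)\in\partial\mathcal C$, let $\rho_{\min}$ be the infimum of the achievable $\rho$ when the download is unconstrained. Then*

$$\rho_{\min}\le2\max(R_1,R_2),$$

*and $\rho_{\min}\le\varphi(L_1+L_2-1)$ if $R_1=R_2$. If $L_1=L_2=L$, then, uniformly on $\partial\mathcal C$,*

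$$\rho_{\min}\ge\big(2-O(L^{-1/2}\log L)\big)\max(R_1,R_2).$$

For instance, with two files per server, each corner point requires $\rho=1$, whereas their midpoint is achievable with $\rho<0.46$.

**Proposition 1** (Below the boundary). *If $L_1R_1+L_2R_2\le1/2$, then $(R_1,R_2,0,R_1,R_2)$ is achievable. Every achievable tuple satisfies $D_1+D_2\ge R_1+R_2$.*

## IV. Achievability

Fix $\epsilon>0$. For files of $k$ bits, let $s\triangleq\lceil2(1+\epsilon)k\rceil$. We call a quantity *negligible* if it is $2^{-\Omega(k)}$. All rates are obtained by letting $k\to\infty$ and then $\epsilon\to0$.

A uniformly random binary $k\times r$ matrix has rank less than $k$ with probability at most $2^{k-r}$. By averaging and the Chernoff bound, we can fix a $k\times s$ matrix $M$ of rank $k$ whose columns in a uniformly random subset of $[s]$ have rank $k$, except with negligible probability.

### A. Keys from a compressed query

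**Lemma 1.** *Let $G\ge2$ and $n_0=(G-1)s$, and let $E$ be a uniform subset of $[n_0]$. There exist a binary $k\times n_0$ matrix $M_0$ and partitions $(\mathcal B_1(q),\dots,\mathcal B_G(q))$ of $[n_0]$, indexed by strings $q$ of $\lceil n_0(\varphi(G)+\epsilon)\rceil$ bits, with the following property. For every $g\in[G]$, one can draw an index $Q$ from $E$ so that:*

*(a) the law of $Q$ is at negligible total variation distance from uniform;*

*(b) except with negligible probability, $\mathcal B_g(Q)\cap E=\emptyset$ and, for every $g'\ne g$, the columns of $M_0$ in $\mathcal B_{g'}(Q)\cap E$ have rank $k$.*

*Proof.* Draw $M_0$ uniformly, and draw each partition by giving the positions independent uniform labels in $[G]$. Consider an ideal experiment in which $Q$ is uniform, positions with label $g$ are never erased, and the others are erased independently with probability $G/(2(G-1))$.

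A single position is then erased with probability $1/2$, and the mutual information between its label and its erasure indicator is $\varphi(G)$. By Fact 1, the ideal law of $E$ has negligible expected distance from uniform. For $g'\ne g$, the size of $\mathcal B_{g'}(Q)\cap E$ is binomial with mean $s/2\ge(1+\epsilon)k$. Hence (b) fails with negligible probability in the ideal experiment.

Fix a matrix and partitions for which these bounds hold for all $g$. In the real experiment, draw $Q$ from its ideal conditional law given $E$, or arbitrarily if that law is undefined. The real and ideal laws of $(E,Q)$ are then at negligible distance. ∎

Suppose that both servers send uniform inputs on these $n_0$ positions. Then $E$ is uniform and independent of each input separately. Define the keys

$$K_{g'}(x)\triangleq M_0\big(x\odot\mathcal B_{g'}(Q)\big),\qquad g'\in[G].$$

On the event in (b), the client knows $K_g(X_1)=K_g(X_2)$. Given its view, the other keys $K_{g'}(X_1)$ are independent and uniform, since they involve disjoint sets of erased bits. This remains true if some of them are computed from $X_2$, because $K_{g'}(X_2)=K_{g'}(X_1)\oplus K_{g'}(E)$.

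### B. One active server

We now prove Theorem 1(i). First let $k_2=0$, and write $L=L_1$ and $G=G_1$. Split the files of Server 1 into $G$ nonempty groups of sizes $m_g\le m\triangleq\lceil L/G\rceil$. Denote the files in group $g$ by $W_{g,0},\dots,W_{g,m_g-1}$.

The server encodes the differences within each group into its channel input. It then applies the same query to every group. This query matches the erasures of the selected group only, and the keys from Lemma 1 hide the answers for the other groups.

> **Algorithm 1.** The client wants $W_{g^*,a^*}$.
>
> 1. For each $g\in[G]$ and $1\le a<m_g$, Server 1 sends a segment $X_{g,a}\in\{0,1\}^s$, drawn uniformly subject to $MX_{g,a}=W_{g,a}\oplus W_{g,0}$. It then sends $(G-1)s$ uniform bits. Server 2 sends uniform bits throughout. Let $E_{g,a}$ be the erasure set of segment $(g,a)$.
> 2. The client applies Lemma 1 with $g^*$ to the last $(G-1)s$ positions and sends $Q$. This defines Server 1's keys $K_1,\dots,K_G$. If $G=1$, this step is skipped and $K_1=0$.
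> 3. For $1\le a<m$, the client sends a set $S_a\subseteq[s]$. It takes $S_a=E_{g^*,a}$ if $a=a^*$, a fresh uniform set if $a\ge m_{g^*}$, and $S_a=E_{g^*,a}^c$ otherwise.
> 4. For each $g\in[G]$, Server 1 sends
> $$C_g\triangleq K_g\oplus W_{g,0}\oplus\bigoplus_{a=1}^{m_g-1}M(X_{g,a}\odot S_a).$$

Call a run *good* if the event in Lemma 1(b) holds and the columns of $M$ in each $E_{g,a}$ have rank $k$. Since $X_2$ is uniform, $E$ is uniform and $(E,Z,U_0)$ is independent of $(F_1,U_1)$. A run is therefore good except with negligible probability.

*1) Reliability:* In a good run, the client knows $K_{g^*}$. It also knows the terms of $C_{g^*}$ with $a\ne a^*$, which involve only unerased bits. If $a^*=0$, it obtains $W_{g^*,0}$. Otherwise it uses

$$W_{g^*,0}\oplus M(X_{g^*,a^*}\odot E_{g^*,a^*})=W_{g^*,a^*}\oplus M(X_{g^*,a^*}\odot E^c_{g^*,a^*}).$$

In both cases, $C_{g^*}$ is the selected file plus a string known to the client.

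*2) Privacy of the unselected files:* Condition on a good value of $(E,Z,U_0)$. By the rank condition, the unerased bits of $X_{g,a}$ are uniform whatever $MX_{g,a}$ is. Hence $Y$ is independent of the files. The answer $C_{g^*}$ adds only the selected file, and the other answers are masked by independent uniform keys. The leakage in (4) is thus at most $Lk$ times a negligible probability.

*3) Privacy of the selection:* Given $Z$, the sets $S_a$ are independent and uniform, and $Q$ is independent of them and nearly uniform. The query and $Z$ are jointly independent of $(F_1,U_1)$. This proves (3) for Server 1.

The input $X_1$ is uniform and independent of $(W_{g,0})_{g}$. It follows that $(E,Z,U_0)$ is independent of Server 2's data. It also follows that the files $W_{g,0}$ make the answers uniform and independent of the query, of $Z$ and of Server 2's data. This proves (3) for Server 2.

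*4) Servers' mutual privacy:* The files of Server 2 are not used, and $\mathbf A_2$ is empty. Hence (5) holds.

*5) Rates:* The scheme uses $n=(L-G)s+(G-1)s=(L-1)s$ channel symbols. Its download is $Gk$ bits, and its upload is at most $(m-1)s+(G-1)s(\varphi(G)+\epsilon)+1$ bits. This gives Theorem 1(i) at the corner point, and (6) gives the bound on $u_i$. For any other point of $\partial\mathcal C$, run the scheme once for each server, on disjoint channel uses and with independent randomness.

The choices $G=L$ and $G=1$ give the achievability parts of Theorem 2.

### C. Two active servers with a common query

Let $k_1=k_2=k$ and $G=L_1+L_2-1$. One unerased block will serve both servers. A server can give the client a short secret pad by sending uniform bits while the other server sends zeros.

> **Algorithm 2.**
>
> 1. Each server gives the client a pad of $L_i\lceil\log G\rceil$ bits. Both servers then send $(G-1)s$ uniform bits.
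> 2. The client draws injections $\sigma_i:[L_i]\to[G]$, uniformly subject to $\sigma_1(Z_1)=\sigma_2(Z_2)$ being the only common value of their images. It applies Lemma 1 with this value as $g$.
> 3. The client publishes $Q$ once for both servers. It sends $\sigma_i$ to Server $i$, encrypted with that server's pad.
> 4. Server $i$ sends $F_{i,l}\oplus K_{\sigma_i(l)}(X_i)$ for every $l\in[L_i]$.

The client knows the key of the two selected files, and the unselected files use distinct other keys. So (2) and (4) follow from Section IV-A.

For (3), note that $\sigma_i$ is a uniform injection whatever $Z$ is. Given $(Z,\sigma_i,F_i,U_i)$, the index $Q$ is nearly uniform. The other server's pad and files make its encrypted injection and its answer uniform and independent of all these variables. Condition (5) holds because $F_{\bar i}$ enters only the answer of Server $\bar i$.

The pads have constant length. We obtain $R_1=R_2=\frac1{2(G-1)}$ and $\rho=\varphi(G)$, which is at most $2R_1$ by (6).

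Now let $k_1\ge k_2$. Apply Algorithm 2 to the first $k_2$ bits of every file. Apply Algorithm 1, with $G=L_1$, to the remaining bits of Server 1's files. Asymptotically, this takes $2(L_1-1)k_1+2(L_2-1)k_2$ channel uses and at most $2k_2+2(k_1-k_2)=2k_1$ uploaded bits. The upper bounds of Theorem 3 follow.

### D. Below the boundary

We prove Proposition 1. By time sharing, it suffices to achieve rate $1/(2L)$ for one server, say Server 1, with files $W_1,\dots,W_L$. We use $L$ segments of length $s$.

Server 1 draws $V$ uniformly from $\{0,1\}^k$. In segment $l$, it sends a uniform solution of $MX_1^{(l)}=W_l\oplus V$. Server 2 draws a uniform vector $c\in\mathbb F_2^L$ of odd weight and sends a uniform solution of $\bigoplus_lc_lMX_2^{(l)}=0$.

In $2L$ further channel uses, Server 2 secretly gives $c$ to the client and Server 1 gives it a pad. The client flips entry $Z_1$ of $c$ to obtain $c'$, which it sends encrypted to Server 1. The answer is $V\oplus\bigoplus_lc'_lW_l$. The client recovers $W_{Z_1}$ by adding

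$$\bigoplus_lc_lME^{(l)}=\bigoplus_lc_l(W_l\oplus V)=V\oplus\bigoplus_lc_lW_l . \tag{7}$$

Server 1 sees a uniform vector of even weight, and Server 2 sees only uniform strings. So (3) holds, and (5) holds as in Section IV-B.

Since $X_1$ is uniform on the segments, so is $E$. Except with negligible probability, $M$ has rank $k$ on every $E^{(l)}$. Given such a $Y$, the vector $(W_l\oplus V)_l$ is uniform subject only to (7), and $V$ is uniform and independent of it. As $c$ has odd weight, the files are then uniform given $Y$. The answer adds only $W_{Z_1}$, which proves (4). The upload is $L$ bits and the download is $k$ bits.

For the last claim of Proposition 1, fix a selection $z$. The files $(F_{1,z_1},F_{2,z_2})$ are both unselected under some other selection, and the law of $(F_1,F_2,Y,U_0)$ does not depend on $Z$. By (4), $(Y,U_0)$ carries vanishing information about these two files. Given $Z=z$, the client recovers them from $(Y,U_0)$ and $b_1+b_2$ further bits. Fano's inequality gives $D_1+D_2\ge R_1+R_2$.

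## V. Converse

Throughout this section, fix a sequence of protocols that achieves $(R_1,R_2,\rho,D_1,D_2)$ with $(R_1,R_2)\in\partial\mathcal C$.

### A. Protocols on the boundary

For a transcript $a$, let $\kappa_i(a|f_i,x_i)$ be the probability, given $(F_i,X_i)=(f_i,x_i)$, that Server $i$ produces its messages in $a$ when it is fed the other messages in $a$. Define $\kappa_0(a|y,z)$ in the same way for the client. Then

$$\mathbb P[\mathbf A=a\mid f_1,x_1,f_2,x_2,z]=\kappa_0(a|y,z)\,\kappa_1(a|f_1,x_1)\,\kappa_2(a|f_2,x_2). \tag{8}$$

Since $(F_1,X_1)$, $(F_2,X_2)$ and $Z$ are independent, (8) gives the Markov chain

$$F_i-(X_i,\mathbf A)-(X_{\bar i},Z). \tag{9}$$

The same factorization, with $U_0$ retained, gives $U_0-(Y,\mathbf A,Z)-(F_1,F_2)$.

**Lemma 2.** *For $i\in\{1,2\}$,*

$$H(F_{i,Z_i}|Y\mathbf AZ)=o(n),\qquad H(F_i|X_i\mathbf A)=o(n), \tag{10}$$

$$H(X_i)=n-o(n),\qquad \mathbb E|E|=n/2+o(n), \tag{11}$$

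$$H(X_i|Y\mathbf AZ)=\mathbb E|E|-o(n),\qquad H(X_i|Y\mathbf AZF_1F_2)=o(n). \tag{12}$$

*Proof.* The first part of (10) follows from Fano's inequality and the Markov chain for $U_0$. By (9),

$$H(F_{i,l}|X_i\mathbf A,Z_i=l)=H(F_{i,l}|X_1X_2\mathbf AZ_{\bar i},Z_i=l)=o(n).$$

By (3) and Pinsker's inequality, conditioning on $Z_i=l$ changes the law of $(F_i,X_i,\mathbf A)$ by $o(1)$ in total variation. Fact 4 then gives $H(F_{i,l}|X_i\mathbf A)=o(n)$ for every $l$, which completes (10).

Next, consider independent bits with means $p$ and $q$. Put $\alpha=p(1-q)$ and $\beta=(1-p)q$. By (1), the entropy of the first bit given the sum is

$$(\alpha+\beta)\,h\!\Big(\frac{\alpha}{\alpha+\beta}\Big)\le2\sqrt{\alpha\beta}\le p(1-p)+q(1-q)\le\frac{h(p)+h(q)}4 .$$

Apply this at each position, conditionally on both past inputs. The chain rule gives $H(X_1|Y)\le\frac14(H(X_1)+H(X_2))$. Therefore

$$\begin{aligned}
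\tfrac n2-o(n)&\overset{(a)}{\le}H(F_1F_2|Y\mathbf AZ)\\
&\overset{(b)}{\le}H(X_1|Y\mathbf AZ)-H(X_1|Y\mathbf AZF_1F_2)+o(n)\\
&\le H(X_1|Y)+o(n)\\
&\le\tfrac14\big(H(X_1)+H(X_2)\big)+o(n)\le\tfrac n2+o(n),
\end{aligned}$$

where (a) holds by (4), and (b) holds by (10) because $(X_1,Y)$ determines $X_2$. Every step is thus tight up to $o(n)$. Finally, $H(E)\ge H(E|X_1)=H(X_2)$, so Fact 3 gives $\mathbb E|E|=n/2+o(n)$. This proves (11) and (12). ∎

A message from one server could tell the other server something about $E$. The next lemma shows that, on the boundary, what a server learns about $E$ is nevertheless limited by the upload alone.

**Lemma 3.** *For $i\in\{1,2\}$, $H(E|X_i\mathbf AZ)\ge n(1-\rho)-o(n)$.*

*Proof.* Take $i=1$. Given $(Y,\mathbf A,Z)$, both inputs lie in the subcube of strings that agree with $X_1$ outside $E$. By (12) and Fact 2, each can be coupled with a uniform point of this subcube at expected Hamming distance $o(n)$. Joining the two couplings gives a variable $X_2'$ such that $(X_2',\mathbf A)$ has the law of $(X_2,\mathbf A)$ and $\mathbb E|X_1\oplus X_2'|=o(n)$. Let $\pi$ be the law of $X_1\oplus X_2'$. Its entropy is $o(n)$ by Fact 3.

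Let $\kappa_j(a|x)$ be the average of $\kappa_j(a|F_j,x)$ given $X_j=x$, and set it to zero if $x$ has probability zero. Define

$$\lambda(a|x_1)\triangleq2^{-b_0}\,\kappa_1(a|x_1)\sum_x\pi(x_1\oplus x)\,\kappa_2(a|x).$$

The servers' data and the client's $b_0$ bits determine the transcript. Hence $\sum_a\kappa_1(a|x_1)\kappa_2(a|x)\le2^{b_0}$, and so $\sum_a\lambda(a|x_1)\le1$. It follows that

$$\begin{aligned}
I(X_2;\mathbf A|X_1Z)&\overset{(a)}{\le}\mathbb E\log\frac{\kappa_1(\mathbf A|X_1)\kappa_2(\mathbf A|X_2)}{\lambda(\mathbf A|X_1)}\\
&\overset{(b)}{\le}b_0+H(X_1\oplus X_2')+\mathbb E\log\kappa_2(\mathbf A|X_2)-\mathbb E\log\kappa_2(\mathbf A|X_2')\\
&=b_0+o(n),
\end{aligned}$$

where (a) holds by (8), $\kappa_0\le1$ and the nonnegativity of divergence, and (b) keeps only the term $x=X_2'$ in $\lambda$. Since $H(E|X_1\mathbf AZ)=H(X_2)-I(X_2;\mathbf A|X_1Z)$, the lemma follows from (11). ∎

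We now place all selections for one server on a common probability space. Fix $i$, and write $X,L,k,R,D$ for $X_i,L_i,k_i,R_i,D_i$. Denote this server's files by $W=(W_1,\dots,W_L)$.

Let $(W,X,\mathbf A)$ have its actual law. Given these variables, draw $E_1,\dots,E_L$ independently, where $E_l$ follows the law of $E$ given $(X,\mathbf A)$ and $Z_i=l$. Use an arbitrary law where this one is undefined. Put $Y_l\triangleq(E_l,X[E_l^c])$.

**Lemma 4.** *For every $l\in[L]$:*

- *(P1) $H(W|X\mathbf A)$, $H(W_l|Y_l\mathbf A)$ and $I(W_{[L]\setminus\{l\}};Y_l\mathbf A)$ are $o(n)$.*
- *(P2) $\sum_t\mathbb E\,\big|\mathbb P[t\in E_l|WX]-\frac12\big|=o(n)$. In particular, $\mathbb E|S\cap E_l|=|S|/2+o(n)$, uniformly over fixed sets $S$.*
- *(P3) $H(X|Y_l\mathbf AW_l)\ge\mathbb E|E_l|-o(n)$.*
- *(P4) $\sum_{j=1}^LH(E_j|X\mathbf A)\ge Ln(1-\rho)-o(n)$.*
- *(P5) If $R_{\bar i}=0$, then $H(X|Y_l\mathbf AW)=o(n)$.*
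- *(P6) $k-o(n)\le H(W_l|X)\le H(W|X)\le nD+o(n)$.*

*Proof.* By (3) and (9), the law of $(W,X,\mathbf A,E_l)$ is within $o(1)$ of the law of $(W,X,\mathbf A,E)$ given $Z_i=l$. By Fact 4, it suffices to check the entropy bounds under the latter law.

A nonnegative quantity whose average over $Z$ is $o(n)$ is $o(n)$ for each value of $Z$. Removing $Z_{\bar i}$ from the conditioning changes an entropy by at most $\log L_{\bar i}$. Now (P1) follows from (10) and (4), and (P3) and (P5) follow from (10) and (12). Property (P4) is Lemma 3. Property (P2) follows from $H(E|WX,Z_i=l)=H(X_{\bar i})=n-o(n)$ and Fact 3.

For (P6), write $I(W_l;X)\le I(W_l;Y)+I(W_l;X|Y)$. The law of $(W,X,Y)$ does not depend on $Z$, so it is within $o(1)$ of that of $(W,X,Y_j)$ for every $j$. The first term is $o(n)$ by (P1) with some $j\ne l$, and the second is $o(n)$ by (P3). This gives the lower bound.

For the upper bound, $(W,X)$ is independent of $(F_{\bar i},U_{\bar i},U_0,Z)$. These variables, together with $X$ and the $b_i$ bits sent by Server $i$, determine $\mathbf A$. Thus $H(W|X)\le b_i+H(W|X\mathbf A)$. ∎

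### B. Proof of Theorem 1(ii)

Let $E_{l,t}$ be entry $t$ of $E_l$, and define

$$\delta_l(t)\triangleq1-H(E_{l,t}\mid E_{l,1},\dots,E_{l,t-1},X,\mathbf A),\qquad\delta_l(S)\triangleq\sum_{t\in S}\delta_l(t).$$

For $J\subseteq[L]$, put $\delta_J\triangleq\sum_{l\in J}\delta_l$. By (P4),

$$\delta_{[L]}([n])\le Ln\rho+o(n). \tag{13}$$

The next lemma, which does not need linearity, shows that $\delta_l$ controls where the file $W_l$ depends on the input.

**Lemma 5.** *Uniformly over fixed sets $S\subseteq[n]$,*

$$H(W_l\mid X[S^c],\mathbf A)\le\delta_l(S)+o(n), \tag{14}$$

$$H(X[S]\mid X[S^c],\mathbf A,W_l)\ge|S|/2-o(n). \tag{15}$$

*Proof.* By (P3) and Facts 2 and 3, there is a variable $\tilde X$ with $H(X\oplus\tilde X)=o(n)$ that, given $(Y_l,\mathbf A,W_l)$, is exactly uniform on the subcube described by $Y_l$. Flipping the entries of $\tilde X$ in $S\cap E_l$ preserves the law of $(\tilde X,\mathbf A,W_l)$. Hence

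$$\begin{aligned}
H(\tilde X[S]\mid\tilde X[S^c],\mathbf A,W_l)&=H(\tilde X[S]\oplus E_l[S]\mid\tilde X[S^c],\mathbf A,W_l)\\
&\ge H(E_l[S]\mid\tilde X,\mathbf A,W_l).
\end{aligned}$$

Replacing $\tilde X$ by $X$ changes the first and last terms by at most $H(X\oplus\tilde X)$ each. Also, $E_l$ is independent of $W_l$ given $(X,\mathbf A)$. By the chain rule,

$$H(X[S]\mid X[S^c],\mathbf A,W_l)\ge H(E_l[S]\mid X\mathbf A)-o(n)\ge|S|-\delta_l(S)-o(n).$$

Thus $I(W_l;X[S]\mid X[S^c],\mathbf A)\le\delta_l(S)+o(n)$, and (P1) gives (14).

For (15), property (P3) gives

$$\mathbb E|E_l|-o(n)\le H(X|Y_l\mathbf AW_l)\le\mathbb E|E_l\setminus S|+H(X[S]\mid X[S^c],\mathbf A,W_l).$$

Now apply (P2). ∎

Assume that the encoder is linear. Fix $J\subsetneq[L]$ and $0<\epsilon<1/2$, and let

$$\Sigma\triangleq\{t:\delta_J(t)>\tfrac12-\epsilon\}.$$

We show that, for *every* $l\notin J$, almost all the information in $X$ about $(W_J,W_l)$ lies in this one set. Combine (15) for $l$ with (14) for the files in $J$, and drop $\mathbf A$ from the conditioning. For every $S\subseteq\Sigma^c$, this gives

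$$H(X[S]\mid X[S^c],W_J,W_l)\ge|S|/2-\delta_J(S)-o(n)\ge\epsilon|S|-o(n). \tag{16}$$

Given $(W_J,W_l)$, the input $X$ is uniform on a coset of a fixed linear code. For any set $S$, the left side of (16) therefore equals $|S|-r(S)$, where $r(S)$ is the rank of the columns in $S$ of a parity-check matrix of this code.

Choose $S$ to index a basis of the columns in $\Sigma^c$. The left side of (16) is then zero, so $r(\Sigma^c)=|S|=o(n)$. Hence

$$I(W_l;X[\Sigma^c]\mid X[\Sigma],W_J)\le r(\Sigma^c)=o(n). \tag{17}$$

This is the only step that uses linearity. If $J$ is nonempty, pick $l_0\in J$. Then

$$\begin{aligned}
\sum_{l\notin J}I(W_l;X|W_J)&\overset{(a)}{\le}I(W_{J^c};X[\Sigma]\mid W_J)+o(n)\\
&\le I(W_{J^c};Y_{l_0}|W_J)+H(X[\Sigma]\mid Y_{l_0})+o(n)\\
&\overset{(b)}{\le}\frac{|\Sigma|}2+o(n)\ \overset{(c)}{\le}\ \frac{\delta_J([n])}{1-2\epsilon}+o(n),
\end{aligned} \tag{18}$$

where

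- (a) holds by (17) and the independence of the files;
- (b) holds by (P2), and because (P1) gives $I(W_{[L]\setminus\{l_0\}};Y_{l_0}W_{l_0})=o(n)$;
- (c) holds by the definition of $\Sigma$.

If $J$ is empty, then so is $\Sigma$, and the final bound in (18) follows directly from (17).

Expand $H(W|X)$ by the chain rule, with the files in a uniformly random order. The set $J$ of the first $j$ files satisfies $\mathbb E\,\delta_J([n])\le jn\rho+o(n)$ by (13). By (18), the next file contributes, on average, at least

$$\left(k-\frac{jn\rho}{(1-2\epsilon)(L-j)}\right)^+-o(n).$$

Sum over $j$, use (P6), and let $n\to\infty$ and then $\epsilon\to0$. This proves the first inequality of Theorem 1(ii).

The second inequality is immediate if $\rho=0$. Otherwise, the function $x\mapsto R-x\rho/(L-x)$ is concave and decreases from $R$ to $0$ on $[0,x_0]$, where $x_0=LR/(\rho+R)$. The sum is at least its integral over this interval, which is at least $Rx_0/2$. ∎

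### C. Converse part of Theorem 2

Take $i=1$ and $R_2=0$, with arbitrary encoders. Property (P6) gives $D\ge R$. The upload bounds rest on the following lemma.

**Lemma 6.** *We have $\mathbb E|T|=o(n)$ in each of the following cases.*

*(a) $T=E_1\cap\dots\cap E_L$.*

*(b) $D=R$ and $T=\bigcap_{l=2}^L\big(E_1^{(l)}\cap E_l^{(l)}\big)$. Here the triples $(\mathbf A^{(l)},E_1^{(l)},E_l^{(l)})$ are independent given $(W,X)$, and the $l$-th has the conditional law of $(\mathbf A,E_1,E_l)$.*

The idea is to add weak noise on $T$. Noise of rate $\gamma$ creates uncertainty of order $n\gamma\log(1/\gamma)$ about the input, but only of order $n\gamma$ about each file. By (P5), however, the files must resolve all of this uncertainty.

*Proof.* Let $\tau=\mathbb E|T|/n$ and fix $\gamma\in(0,1)$. Obtain $X'$ from $X$ by flipping each entry in $T$ independently with probability $\gamma$. By Fact 3, $H(X|X')\le nh(\gamma\tau)$. Put $\eta\triangleq h(\gamma\tau)-\tau h(\gamma)\ge0$.

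Suppose that $T\subseteq E_l$. Then $X'$ lies in the subcube described by $Y_l$, so $H(X'|Y_l)\le\mathbb E|E_l|$. By (P3),

$$\begin{aligned}
H(X|X'Y_l\mathbf AW_l)&=H(X|Y_l\mathbf AW_l)+H(X'|XY_l\mathbf AW_l)-H(X'|Y_l\mathbf AW_l)\\
&\ge n\tau h(\gamma)-o(n).
\end{aligned} \tag{19}$$

Using also (P1), we obtain

$$I(\mathbf AW_l;X|X')\le n\eta+o(n),\qquad H(W_l|X'\mathbf A)\le n\eta+o(n). \tag{20}$$

In case (a), these bounds hold for every $l$. In case (b), they hold for the indices $1$ and $l$ with the transcript $\mathbf A^{(l)}$. In that case (P6) also gives $H(W_l|XW_1)=o(n)$, so

$$\begin{aligned}
H(W_l|X'W_1)&\le I(W_1W_l;X|X')+o(n)\\
&\le I(\mathbf A^{(l)}W_1;X|X')+H(W_l|X'\mathbf A^{(l)})+o(n)\le2n\eta+o(n).
\end{aligned}$$

In case (b), let $(\mathbf A,E_1)$ now stand for $(\mathbf A^{(2)},E_1^{(2)})$. In both cases, $H(W|X'\mathbf AW_1)\le2Ln\eta+o(n)$. By (P5) and (19),

$$\begin{aligned}
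o(n)=H(X|Y_1\mathbf AW)&\ge H(X|X'Y_1\mathbf AW_1)-H(W|X'\mathbf AW_1)\\
&\ge n\tau h(\gamma)-2Ln\eta-o(n).
\end{aligned}$$

Any limit point $\tau_0$ of $\tau$ therefore satisfies $\tau_0h(\gamma)\le2L\big(h(\gamma\tau_0)-\tau_0h(\gamma)\big)$ for all $\gamma$. Divide by $h(\gamma)$ and let $\gamma\to0$. Since $h(\gamma\tau_0)/h(\gamma)\to\tau_0$, we get $\tau_0=0$. ∎

Let $\nu_{l,t}\triangleq\mathbb P[t\in E_l|X\mathbf A]$, so that $H(E_l|X\mathbf A)\le\sum_t\mathbb E\,h(\nu_{l,t})$.

*1) Unconstrained download:* Lemma 6(a) states that $\sum_t\mathbb E\prod_l\nu_{l,t}=o(n)$. Hence $\theta\triangleq\frac1n\sum_t\mathbb E\min_l\nu_{l,t}$ tends to zero. By (P2), $\frac1n\sum_{t,l}\mathbb E\,\nu_{l,t}\to L/2$. Apply Jensen's inequality separately to the smallest $\nu_{l,t}$ at each position and to the other $L-1$ values:

$$\frac1n\sum_lH(E_l|X\mathbf A)\le h(\theta)+(L-1)\,h\!\left(\frac{L/2-\theta+o(1)}{L-1}\right).$$

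With (P4), this yields $L(1-\rho)\le(L-1)h\big(\frac L{2(L-1)}\big)$, that is, $\rho\ge\varphi(L)$.

*2) Minimal download:* Let $c_{l,t}\triangleq\mathbb E[\nu_{1,t}\nu_{l,t}|WX]$ for $l\ge2$. Lemma 6(b) states that $\sum_t\mathbb E\prod_{l\ge2}c_{l,t}=o(n)$, so $\sum_t\mathbb E\min_{l\ge2}c_{l,t}=o(n)$. For $x,y\in[0,1]$,

$$x(1-x)\le xy+(1-x)(1-y)=2xy+1-x-y .$$

Apply this to $(\nu_{1,t},\nu_{l,t})$, condition on $(W,X)$, and minimize over $l\ge2$:

$$\mathbb E[\nu_{1,t}(1-\nu_{1,t})|WX]\le2\min_{l\ge2}c_{l,t}+\sum_{l=1}^L\Big|\mathbb P[t\in E_l|WX]-\tfrac12\Big|.$$

By (P2), $\sum_t\mathbb E[\nu_{1,t}(1-\nu_{1,t})]=o(n)$. Then (1) and Jensen's inequality give $H(E_1|X\mathbf A)=o(n)$. The index $1$ was arbitrary, so (P4) yields $\rho\ge1$. ∎

### D. Converse part of Theorem 3

Let $L_1=L_2=L\ge3$, and let $i$ be the server with the larger rate $R$. Then $\frac14\le(L-1)R\le\frac12$. We may assume $\rho\le1/(L-1)$, since otherwise $\rho>2R$. Put $\beta\triangleq\sqrt{\rho/2}\le1/2$.

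By (P4), some $l$ satisfies $H(E_l|WX\mathbf A)\ge n(1-\rho)-o(n)$. By Fact 2, there is a uniform subset $\Gamma$ of $[n]$, independent of $(W,X,\mathbf A)$, with $\mathbb E|\Gamma\oplus E_l|\le n\beta+o(n)$. Then

$$\begin{aligned}
(L-1)k-o(n)&\overset{(a)}{\le}H(W|Y_l\mathbf A)\\
&\le H(W\mid\Gamma,X[\Gamma^c],\mathbf A)+H(\Gamma,X[\Gamma^c]\mid Y_l)\\
&\overset{(b)}{\le}\tfrac12Ln\rho+nh(\beta)+n\beta+o(n).
\end{aligned}$$

Here (a) holds by (P1). In (b), the first term is bounded by averaging (14) over $S=\Gamma$ and using (13). The second is bounded by describing $\Gamma\oplus E_l$ and the bits of $X$ in $E_l\setminus\Gamma$. Since $(L-1)R\ge1/4$,

$$\rho\ge2R\,\frac{L-1}L\,\big(1-4h(\beta)-4\beta\big).$$

As $\beta=O(L^{-1/2})$, the theorem follows. ∎

## VI. Concluding Remarks

On the boundary of the capacity region, with $L$ files per server and linear encoders, the least public communication is of order $\sqrt L$ bits per retrieved bit. For arbitrary encoders, we determined the least upload at the corner points, both with unconstrained and with minimal download. We also determined it to first order on the whole boundary as $L$ grows.

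Several questions remain. We have not proved Theorem 1(ii) for nonlinear encoders; the missing step is (17). At a corner point, our bounds on the total cost differ asymptotically by a factor of two. The costs between the region of Proposition 1 and the boundary are not determined, and our converses do not cover discussion between channel uses.

## Appendix: Standard Facts

**Fact 1** (Soft covering [16, Lemma IV.1]). Let $(\Lambda,V)$ take finitely many values, and let $r>I(\Lambda;V)$. Draw $2^{\lceil nr\rceil}$ codewords independently from $P_\Lambda^n$, and send a uniformly chosen one through $P_{V|\Lambda}^n$. The total variation distance between the output law and $P_V^n$, averaged over the codebook, is $2^{-\Omega(n)}$.

**Fact 2** (Marton's inequality [18]). If $V\in\{0,1\}^m$ has entropy $m-\Delta$, it can be coupled with a uniform $V'$ so that $\mathbb E|V\oplus V'|\le\sqrt{m\Delta/2}$. We apply this conditionally, with $m\le n$, and average by Jensen's inequality.

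**Fact 3.** If $V\in\{0,1\}^n$, then $H(V)\le nh(\mathbb E|V|/n)$. If $H(V|B)\ge n-o(n)$, then $\sum_t\mathbb E\,\big|\mathbb P[V_t=1|B]-\frac12\big|=o(n)$. Both claims follow from subadditivity and Jensen's inequality. The second also uses $h(p)\le1-2(p-\frac12)^2$, a consequence of (1).

**Fact 4.** Suppose that $V$ and $V'$ take values in a finite set $\mathcal V$, and that $(V,B)$ and $(V',B')$ are at total variation distance $\theta$. Then $|H(V|B)-H(V'|B')|\le1+\theta\log|\mathcal V|$. To see this, couple the two pairs optimally and condition on whether they are equal.
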